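# Multiobjective Markov Control Processes: a Direct Proof of the Theorem of Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Hernández-Lerma and Romera's characterization of Pareto policies for discounted multiobjective Markov control processes (MCPs) on Borel spaces. The initial distribution is fixed, and the costs need only be nonnegative and measurable. Among the policies with finite cost vector, the weak Pareto policies are the minimizers of weighted sums of the costs with nonnegative weights, not all zero. The proper Pareto policies correspond to strictly positive weights. The proof mixes two policies by means of a Radon–Nikodym density, and then obtains the weights for both cases at once by minimizing a sum of exponentials. It uses no occupation measures, disintegration, or separation theorem. An example shows that the weak case fails if the comparison is extended to policies with an infinite cost.

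*2020 Mathematics Subject Classification:* 93E20, 90C40, 90C29.

*Keywords and phrases:* Markov control processes, Pareto optimality, scalarization, mixtures of policies.

## 1 Introduction

A controller who faces several costs $V_1(\pi),\ldots,V_q(\pi)$ can seldom minimize them all with the same policy $\pi$. A common remedy is to choose weights $\lambda_i\ge 0$, not all zero, and to minimize

$$\lambda\cdot V(\pi)=\lambda_1V_1(\pi)+\cdots+\lambda_qV_q(\pi). \tag{1.1}$$

A minimizer with finite costs is easily seen to be a *weak Pareto policy*, and a *proper Pareto policy* if all the weights are positive. The harder question is whether every such policy arises in this way. Hernández-Lerma and Romera [8, Theorem 3.4] showed that it does, for discounted MCPs on Borel spaces with unbounded costs and within the class of policies with finite cost vector. The two implications together form the *theorem of equivalence*.

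**Contributions of this paper.** We give a simpler, self-contained proof of that theorem. The proof in [8] has two stages, and we replace both.

The first stage shows that the finite cost vectors form a convex set. In [8] this rests on identifying the occupation measures with the solutions of a balance equation, a result quoted from [9, Theorem 6.3.7]. To prove it, one derives the equation, disintegrates an arbitrary solution, makes the resulting kernel admissible at every state, and iterates the equation to identify the solution with the occupation measure of that kernel. We instead write down a policy that realizes a given convex combination, and check it with one identity, (4.3).

The second stage produces the weights. In [8, Section 7] there are two separation arguments, one for weak and one for proper Pareto policies, each with its own convex sets and its own check of the signs of $\lambda$. We use one construction. The vector $\lambda$ is a limit of gradients of $e^{v_1}+\cdots+e^{v_q}$, so it is automatically nonnegative, and a zero coordinate exhibits a tangent direction that properness forbids.

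Beyond basic integration, calculus and compactness in $\mathbb R^q$, the only result used is the Radon–Nikodym theorem. The closedness, semicontinuity, inf-compactness and weak continuity hypotheses of [8] are not needed. The existence theorems and the linear programming duality in [8] are separate results and are not treated here.

**Related literature.** Scalarization of convex vector problems is classical; for proper efficiency see Geoffrion [6] and Borwein [3]. Borkar [2] surveys the occupation measure method and its multiobjective applications. A recent exposition of weak Pareto scalarization, with convexity as a hypothesis, is [7, §4.3.1].

The closest alternative to the proof in [8] combines separation with the convexity of the set of strategic measures, due to Dynkin and Yushkevich [5, §§3.5 and 5.5]; see [11] for a recent use of that convexity. Its usual proof characterizes the strategic measures and recovers a policy from regular conditional distributions. Thus the conclusion of our Lemma 4.1 is known, but our proof needs neither of those steps.

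Both of our devices come from other settings, and we claim no priority for them. Weighting two strategies by their posterior probabilities is the idea behind Kuhn's theorem on mixed and behavior strategies [10], which Aumann [1] extended to infinite games. Minimizing the logarithm of a sum of exponentials, perturbed by a small multiple of the norm, is the proof of Gordan's theorem in Borwein and Lewis [4, §§2.1–2.2]. Rogers [12] used exponential minimization to obtain strictly positive martingale densities. Our contribution is to adapt these ideas into one short proof of the whole theorem of equivalence.

**Organization of the paper.** Section 2 describes the model. Section 3 states the theorem of equivalence in two parts, proves the easy part, and gives the example on infinite costs. Section 4 shows how to mix two policies, and Section 5 proves the main part, Theorem 3.3. Section 6 comments on other spaces and criteria.

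**Remark 1.1.** (Notation) For $u,v\in\mathbb R^q$ we write $u\le v$ if $u_i\le v_i$ for all $i$; $u<v$ if $u\le v$ and $u\ne v$; and $u\ll v$ if $u_i<v_i$ for all $i$. The same symbols are used when coordinates may equal $+\infty$. The Euclidean norm is $\|\cdot\|$.

## 2 Multiobjective MCPs

We use the control model

$$(X,A,\mathbb K,Q,(c_1,\ldots,c_q),\delta,\gamma_0)$$

of [8]. The state space $X$ and the action set $A$ are Borel spaces. The Borel set $\mathbb K\subset X\times A$ of admissible pairs contains the graph of a measurable map from $X$ to $A$, and $A(x):=\{a\mid (x,a)\in\mathbb K\}$. Transitions follow a stochastic kernel $Q$ on $X$ given $\mathbb K$. The costs per stage are $c_i:\mathbb K\to\mathbb R$, the discount factor is $\delta\in(0,1)$, and the initial state has the fixed law $\gamma_0$.

The histories $h_n=(x_0,a_0,\ldots,x_{n-1},a_{n-1},x_n)$ form the space $H_n:=\mathbb K^n\times X$. A *policy* $\pi=\{\pi_n\}$ consists of stochastic kernels on $A$ given $H_n$ with

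$$\pi_n(A(x_n)\mid h_n)=1\qquad\forall\,h_n\in H_n,\ n\ge0. \tag{2.1}$$

Let $\Pi$ be the set of all policies. The law $P^\pi_n$ of $h_n$ under $\pi$ is defined by $P_0^\pi=\gamma_0$ and

$$P^\pi_{n+1}(dh_n,da_n,dx_{n+1})=P^\pi_n(dh_n)\,\pi_n(da_n\mid h_n)\,Q(dx_{n+1}\mid x_n,a_n). \tag{2.2}$$

**The multiobjective MCP.** Under Assumption 3.1 below, the expected discounted costs

$$V_i(\pi):=(1-\delta)\sum_{n=0}^\infty\delta^n\int c_i(x_n,a_n)\,dP^\pi_{n+1} \tag{2.3}$$

are well defined in $[0,\infty]$. Put $V(\pi):=(V_1(\pi),\ldots,V_q(\pi))$, and let

$$\Pi_0:=\{\pi\in\Pi\mid V(\pi)\in\mathbb R^q\},\qquad \Gamma:=\{V(\pi)\mid\pi\in\Pi_0\}.$$

**Pareto policies.** The *tangent cone* $T(\Gamma,u)$ at $u\in\Gamma$ consists of all limits

$$v=\lim_{k\to\infty}(u^k-u)/t_k,\qquad\text{where } u^k\in\Gamma,\ t_k>0,\ t_k\to0. \tag{2.4}$$

**Definition 2.1.** A policy $\pi^*\in\Pi_0$ is

(a) a *weak Pareto policy* if no $\pi\in\Pi$ has $V(\pi)\ll V(\pi^*)$;

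(b) a *Pareto policy* if no $\pi\in\Pi$ has $V(\pi)<V(\pi^*)$;

(c) a *proper Pareto policy* if it is a Pareto policy and $T(\Gamma,V(\pi^*))$ contains no vector $v<0$.

These are the notions of [8, Definition 2.5]. Policies outside $\Pi_0$ do not affect them: a cost vector below $V(\pi^*)$ is finite, and a sequence of cost vectors converging to $V(\pi^*)$ is eventually finite.

## 3 Pareto optimal policies

Our only standing hypothesis is the following consequence of [8, Assumption 3.1(b)].

**Assumption 3.1.** The functions $c_1,\ldots,c_q$ are nonnegative and measurable.

For a $q$-vector $\lambda>0$, let $V^\lambda(\pi)$ be the discounted cost (2.3) with $\sum_i\lambda_ic_i$ in place of $c_i$. Thus $V^\lambda(\pi)=\lambda\cdot V(\pi)$, with $0\cdot\infty=0$. We compare Pareto optimality with the condition

$$V^\lambda(\pi^*)\le V^\lambda(\pi)\qquad\forall\,\pi\in\Pi_0. \tag{3.1}$$

We begin with the easy implication (cf. [8, Theorem 3.2(a),(c)]).

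**Theorem 3.2.** *Suppose that $\pi^*\in\Pi_0$ satisfies (3.1) for some $\lambda>0$. Then $\pi^*$ is a weak Pareto policy. If $\lambda\gg0$, it is a proper Pareto policy.*

*Proof:* By (3.1), $\lambda\cdot v\ge0$ on $\Gamma-V(\pi^*)$, and hence, by (2.4), on $T(\Gamma,V(\pi^*))$. So neither set contains a vector $v\ll0$. If $\lambda\gg0$, neither contains a vector $v<0$. □

The converse is the main result [8, Theorem 3.4]. We prove it in Section 5.

**Theorem 3.3.** *Let $\pi^*\in\Pi_0$.*

(a) *If $\pi^*$ is a weak Pareto policy, then (3.1) holds for some $\lambda>0$.*

(b) *If $\pi^*$ is a proper Pareto policy, then (3.1) holds for some $\lambda\gg0$, and $\pi^*$ minimizes $V^\lambda$ over all of $\Pi$.*

**Remark 3.4.** Theorem 3.4 of [8] refers to an inequality, (3.7) there, that is displayed for all $\pi\in\Pi$. However, the authors restrict the admissible policies to $\Pi_0$, before their Definition 3.3 and again at (4.8), and what they prove is (3.1). Theorem 3.3 therefore has the full strength of their result. The next example shows that the restriction is necessary in part (a), even under all the hypotheses of [8].

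**Example 3.5.** Let $X=\{0,1,2,\ldots\}$ and $A=\{1,2,3\}$, with $A(0)=A$ and $A(x)=\{3\}$ for $x\ge1$. Take $x_0=0$ and $\delta=1/2$. Actions 1 and 2 keep the state at 0, while action 3 moves $x$ to $x+1$. The costs $c=(c_1,c_2)$ are

$$c(0,1)=(1,1),\qquad c(0,2)=(0,1),\qquad c(x,3)=(2^x,0).$$

If $f_a$ is the stationary policy that uses action $a$ at state 0, then

$$V(f_1)=(1,1),\qquad V(f_2)=(0,1),\qquad V(f_3)=(\infty,0).$$

The spaces are discrete, the level sets of $c_1$ are finite, and $f_1\in\Pi_0$. Hence [8, Assumption 3.1] holds.

If action 3 is first used at time $m$, then $\delta^nc_1(x_n,a_n)=2^{-m}$ for all $n\ge m$, and the first cost diverges. So a policy in $\Pi_0$ almost surely never uses action 3, and it has $V_2=1$. It follows that $f_1$ is a weak Pareto policy. But if $\lambda>0$ and $V^\lambda(f_1)\le V^\lambda(f_2)$, then $\lambda_1=0$, and

$$V^\lambda(f_3)=0<\lambda_2=V^\lambda(f_1).$$

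Thus there is no $\lambda>0$ for which $f_1$ minimizes $V^\lambda$ over $\Pi$.

## 4 Mixing two policies

Imagine that a hidden coin, tossed at time 0, decides which of two policies is followed. A controller who sees only the history can imitate this, by weighting the two policies with their posterior probabilities.

**Lemma 4.1.** *The set $\Gamma$ is convex.*

*Proof:* Let $\pi,\sigma\in\Pi_0$ and $0<\alpha<1$, and put $M_n:=\alpha P_n^\pi+(1-\alpha)P_n^\sigma$. Since $\alpha P^\pi_n\le M_n$, the Radon–Nikodym theorem gives a measurable $w_n:H_n\to[0,1]$ such that

$$w_n\,dM_n=\alpha\,dP_n^\pi,\qquad\text{and hence}\qquad(1-w_n)\,dM_n=(1-\alpha)\,dP_n^\sigma. \tag{4.1}$$

Define

$$\tau_n(\cdot\mid h):=w_n(h)\,\pi_n(\cdot\mid h)+(1-w_n(h))\,\sigma_n(\cdot\mid h). \tag{4.2}$$

These kernels satisfy (2.1) at every history, so $\tau=\{\tau_n\}$ is a policy. By (4.1),

$$M_n(dh)\,\tau_n(da\mid h)=\alpha P_n^\pi(dh)\,\pi_n(da\mid h)+(1-\alpha)P_n^\sigma(dh)\,\sigma_n(da\mid h). \tag{4.3}$$

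We have $P_0^\tau=\gamma_0=M_0$. If $P^\tau_n=M_n$, then multiplying (4.3) by $Q$ and using (2.2) gives $P^\tau_{n+1}=M_{n+1}$. Hence $P^\tau_n=M_n$ for all $n$, and (2.3) yields $V(\tau)=\alpha V(\pi)+(1-\alpha)V(\sigma)$. □

## 5 Proof of Theorem 3.3

Let $\pi^*\in\Pi_0$ be a weak Pareto policy, as it is in both (a) and (b), and put $u^*:=V(\pi^*)$. The set $D:=\Gamma-u^*$ contains 0 and is convex by Lemma 4.1. Therefore

$$C:=\text{closure}\,\{sd\mid s>0,\ d\in D\}$$

is a closed convex cone containing $D$. The open cone $\{v\mid v\ll0\}$ misses $D$, so it also misses $C$. Thus every $v\in C$ has a nonnegative coordinate, and

$$F(v):=e^{v_1}+\cdots+e^{v_q}\ge1\qquad\forall\,v\in C.$$

(a) For $k=1,2,\ldots$, the function $F(v)+\|v\|/k$ is continuous and tends to infinity with $\|v\|$. It therefore attains its minimum over $C$ at some $v^k$. Let

$$\lambda^k:=\nabla F(v^k)=(e^{v^k_1},\ldots,e^{v^k_q}).$$

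Comparing $v^k$ with $0\in C$, we get

$$1\le\lambda^k_1+\cdots+\lambda^k_q=F(v^k)\le F(0)=q. \tag{5.1}$$

So, along a subsequence, $\lambda^k$ converges to a vector $\lambda>0$.

For $d\in D$ and $t>0$ the point $v^k+td$ lies in $C$. The minimality of $v^k$ and the triangle inequality give

$$F(v^k+td)-F(v^k)\ge-t\|d\|/k.$$

Dividing by $t$ and letting $t\downarrow0$, we obtain $\lambda^k\cdot d\ge-\|d\|/k$. In the limit, $\lambda\cdot d\ge0$ for all $d\in D$, which is (3.1).

(b) We show that the same $\lambda$ works. Suppose that $\lambda_j=0$ for some $j$. Along the subsequence, $v^k_j=\log\lambda_j^k\to-\infty$, and so $\|v^k\|\to\infty$. On the other hand, (5.1) gives $v^k_i\le\log q$ for all $i$. Hence, along a further subsequence, $v^k/\|v^k\|$ converges to a unit vector $v\in C$ with $v<0$.

This vector is tangent to $\Gamma$ at $u^*$. Indeed, write $v=\lim s_md^m$ with $s_m>0$ and $d^m\in D$, and put $t_m:=1/(m+s_m)$. Then $u^m:=u^*+t_ms_md^m$ lies in $\Gamma$ by convexity, and $(u^m-u^*)/t_m\to v$. So $\pi^*$ is not a proper Pareto policy.

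Thus $\lambda\gg0$ whenever $\pi^*$ is proper. In that case $V^\lambda(\pi)=\infty$ for $\pi\notin\Pi_0$, and (3.1) extends to all of $\Pi$. □

## 6 Further remarks

We close with two extensions that need no new argument.

**General spaces.** No topology on $X$ or $A$ was used. Theorems 3.2 and 3.3 hold, with the same proofs, when $X$ and $A$ are arbitrary measurable spaces and $\mathbb K$ belongs to the product $\sigma$-algebra.

**Average and mixed criteria.** Keep Assumption 3.1, but let each $V_i$ be either a discounted cost, with its own discount factor, or an average cost

$$V_i(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\int c_i(x_n,a_n)\,dP^\pi_{n+1}.$$

Define $V^\lambda$ as the weighted sum (1.1). The policy (4.2) does not depend on the criteria. Since the upper limit is subadditive, that policy satisfies

$$V(\tau)\le\alpha V(\pi)+(1-\alpha)V(\sigma).$$

Hence $\Gamma+\mathbb R^q_+$ is convex. For a weak Pareto policy $\pi^*\in\Pi_0$ this set contains no $u\ll V(\pi^*)$, so Section 5 applies with $\Gamma+\mathbb R^q_+$ in place of $\Gamma$. This proves Theorem 3.3(a) for such criteria, with no ergodicity hypothesis. It also proves Theorem 3.3(b), provided that properness is defined by the tangent cone to $\Gamma+\mathbb R^q_+$, as in [3].
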